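# Repeated echoes in the circular unitary ensemble and fidelity recovery at fractions of the Heisenberg time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fidelity amplitude $f^{(k)}_\epsilon(\tau)=N^{-1}\langle{\rm tr}\,(U_\epsilon^{n}U_0^{-n})^k\rangle$ of an echo repeated $k$ times. Here $U_0$ belongs to the circular unitary ensemble, $U_\epsilon$ arises from it by a Brownian perturbation of strength $\epsilon$, and $\tau=n/N$ is the time in units of the Heisenberg time. We fix $k$ and $\tau>0$, and take first $N$ and then $\epsilon$ large. We prove that the amplitude is exponentially small in $\epsilon$ unless $\tau=1/q$, where $q$ divides $k$. For every divisor $q\ge2$ it recovers to a non-zero multiple of $\epsilon^{-k-1}$, whereas at $\tau=1$ it is at most of order $\epsilon^{-2k}$, up to logarithms. The first recovery has the asymptotic height $(-1)^{k-1}(2k)!/(k!\,\epsilon^{k+1})$. A selection rule and the leading line shapes are obtained for unequal intervals as well.

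---

The fidelity of Peres [1] measures how well a state returns after being propagated with one Hamiltonian and then backwards with a slightly different one (see [2] for a review). Its amplitude is the expectation value of the product of the two propagators, the echo operator.

For chaotic systems Gorin et al. [3] treated the averaged amplitude in linear response. Stöckmann and Schäfer [4] calculated it for every perturbation strength $\epsilon$ and found a partial recovery at the Heisenberg time $\tau=1$. They explained it as a Bragg reflection from the eigenvalue crystal, weakened by a Debye-Waller factor. Pineda et al. [5] observed the effect in a kicked spin chain. Kohler et al. [6] related it to parametric level correlations and showed that the decrease with $\epsilon$ is algebraic at $\tau=1$. At all other positive times it is exponential, except for a second recovery at $\tau=2$ in the symplectic class.

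These works concern a single echo. Longer sequences have been studied in other regimes, for instance in echo spectroscopy [7] and in many-body scrambling [8], and there are finite-$N$ formulas for mixed traces in the two-matrix model [9]. We know of no work that asks what becomes of the recovery when the echo is repeated $k$ times. This is also a question about the spectrum of the echo operator, whose $k$th moment is the repeated amplitude.

Applying the Bragg argument to each propagator, one would again look at $\tau=1$. For the circular unitary ensemble with a strong Brownian perturbation, we prove that for $k\ge2$ the dominant recoveries occur elsewhere: at $\tau=1/q$, for every divisor $q\ge2$ of $k$. No single interval has to last a Heisenberg time. What matters is that the intervals can be collected into groups that do. The precise results are statements (A) to (C) at the end of the calculation.

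We use free fermions and their separation into two chiral sectors, as in two-dimensional gauge theory [10]. The expansion is made around a shifted Fermi sea, in the spirit of Haldane and of Andreev and Altshuler [11].

Let $X_\alpha$ be an orthonormal basis of the anti-Hermitian $N\times N$ matrices with respect to ${\rm tr}\,X^\dagger Y$. Put $\partial_\alpha F(U)=\frac{d}{ds}F(e^{sX_\alpha}U)|_{s=0}$ and $C=-\sum_\alpha\partial_\alpha^2$. The Floquet operator $U_0$ is Haar distributed on $U(N)$, and $U_\epsilon$ is obtained from it by Dyson's Brownian motion [12]:

$$\langle F(U_\epsilon)\,|\,U_0\rangle=(e^{-tC}F)(U_0),\qquad t=\frac{\epsilon}{2N^2}.\tag{1}$$

The irreducible representations are labelled by integers $\lambda_1\ge\dots\ge\lambda_N$ and have orthonormal characters $s_\lambda$. Their matrix elements are eigenfunctions of $C$ with eigenvalue

$$C_\lambda=\sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j).\tag{2}$$

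We write $p_j={\rm tr}\,U^j$, so that $p_0=N$. The quantity to be calculated is

$$f=\frac1N\left\langle{\rm tr}\,U_\epsilon^{n_1}U_0^{-m_1}\cdots U_\epsilon^{n_k}U_0^{-m_k}\right\rangle,\qquad \sum_jn_j=\sum_jm_j .\tag{3}$$

For $k=1$ the relation $\partial_\alpha p_n=n\,{\rm tr}\,X_\alpha U^n$ gives $Nf=n^{-2}\langle\bar p_n\,Ce^{-tC}p_n\rangle$. Now $p_n=\sum_b(-1)^bs_{(n-b,1^b)}$ with $0\le b<\min(n,N)$, and the corresponding eigenvalues are $n(N+n-1-2b)$. For $n/N\to\tau$ we find

$$f\to\frac1\tau\int_0^{\min(\tau,1)}dy\,(1+\tau-2y)\,e^{-\frac\epsilon2\tau(1+\tau-2y)} .\tag{4}$$

This is exactly the GUE result of [4], so $\epsilon$ and $\tau$ have the same meaning as there.

From now on we fix $k$ and positive numbers $\tau_j,\tau_j'$ with $\sum\tau_j=\sum\tau'_j=T$, and write

$$\frac{n_j}N=\tau_j+\frac{x_j}{\epsilon},\qquad \frac{m_j}N=\tau'_j+\frac{x'_j}{\epsilon},\qquad |x_j|,|x_j'|\le x_* .\tag{5}$$

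The detunings $x_j,x'_j$ will resolve the line shape. All estimates hold for sufficiently large $\epsilon$ and all $N\ge N_0(\epsilon)$. Constants depend only on $k$, the $\tau_j,\tau_j'$ and $x_*$, and $\tilde O$ denotes a bound up to a fixed power of $\ln\epsilon$.

For a vector $\mathbf l$ and a set $B\subset\{1,\dots,k\}$ let $l(B)=\sum_{j\in B}l_j$. We call a partition $\pi$ of $\{1,\dots,k\}$ *resonant* if $\tau(B)=1$ for every block $B$. For a primed partition $\pi'$ the condition is $\tau'(B')=1$. The group of permutations that preserve each block of $\pi$ is denoted by $S_\pi$, and $\gamma$ is the cycle $(1\,2\,\dots\,k)$.

We first write $f$ as a scalar product. On $(\mathbb C^N)^{\otimes k}$ let $u_j$ act as $U$ on the $j$th factor, and let a permutation $\sigma$ carry factor $j$ to position $\sigma(j)$. The words $w=\sigma u^{\mathbf l}=\sigma u_1^{l_1}\cdots u_k^{l_k}$ form the group $W=S_k\ltimes\mathbb Z^k$. We put $|w|=\sum|l_j|$, and call $l(c)$ the *winding* of a cycle $c$ of $\sigma$. The trace on the tensor product is

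$${\rm Tr}\,w=\prod_{c}p_{l(c)} .\tag{6}$$

Each word is an operator-valued function of $U$ that is equivariant under conjugation. With the scalar product $(F,F')=\langle{\rm Tr}\,F^\dagger F'\rangle$ on such functions,

$$f=\frac1N\,(\Psi,e^{-tC}\Phi),\qquad \Phi=u^{\mathbf n},\quad\Psi=\gamma u^{\mathbf m}.\tag{7}$$

Our next task is to describe the slowly decaying modes of $C$. Assume until further notice that $T$ is an integer, and write

$$\lambda=(T+\mu_1,T+\mu_2,\dots,T-\kappa_2,T-\kappa_1),\qquad d(\lambda)=\sum_i|\lambda_i-T|=|\mu|+|\kappa|,$$

with partitions $\mu$ and $\kappa$. We call $\lambda$ *slow* if $d(\lambda)\le\Lambda=\delta N$. The cutoff satisfies $1/\epsilon\le\delta\le\delta_0$, where $\delta_0$ is a sufficiently small constant.

By Weyl's character formula, $s_\lambda$ is a state of $N$ fermions on the sites $\lambda_i+N-i$. The constant function is the sea $\{0,\dots,N-1\}$. For $j\neq0$, multiplication by $p_j$ is the operator $\sum_y\psi^\dagger_{y+j}\psi_y$, which makes one fermion hop by $j$. A slow state differs from the sea only within a distance $\Lambda+T$ of the edges $0$ and $N$.

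As long as $d(\lambda)$ and $j$ are $O(\Lambda)$, the two edges do not communicate. Identify $s_\lambda$ with the pair of Schur functions $s_\mu\otimes s_\kappa$, and let $a_j$ and $b_j$ act as $j\,\partial/\partial p_j$ on the first and second factor. The Murnaghan-Nakayama rule [13] then reads, for $j>0$,

$$p_j=a_j^\dagger+b_j,\qquad p_{-j}=a_j+b_j^\dagger .\tag{8}$$

The operator $\sum_ja_j^\dagger a_j$ measures the degree $|\mu|$. Let $\chi$ be a vector with $d\le\Lambda'=O(\Lambda)$, and let $Z_j$ be operators of norm at most one on an auxiliary space. The Cauchy-Schwarz inequality gives

$$\Big\|\sum_{j\le\Lambda'}a_j\otimes Z_j\,\chi\Big\|\le\sqrt{\Lambda'}\,\Big(\sum_j\|a_j\chi\|^2\Big)^{1/2}\le\Lambda'\|\chi\| .\tag{9}$$

The same bound holds for $b_j$. By taking adjoints, it holds for $a_j^\dagger$ and $b_j^\dagger$ compressed to $d\le\Lambda'$.

Let $\mathcal K$ be the space with orthonormal basis $|\lambda,w\rangle$, restricted by $D=d(\lambda)+|w|\le\Lambda$. Let $P$ be the projector imposing this restriction, and define

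$$J|\lambda,w\rangle=N^{-k/2}s_\lambda\,w .\tag{10}$$

The range of $J$ consists precisely of the equivariant functions built from slow representations. Indeed, the matrix elements of these representations span $(\det U)^T$ times the polynomials of degree at most $\Lambda$ in the entries of $U$ and $U^{-1}$. By the first fundamental theorem of invariant theory [14], an equivariant polynomial of this degree is a combination of terms $p_{j_1}\cdots p_{j_r}w$ with $\sum|j_i|+|w|\le\Lambda$. Finally, $(\det U)^Tp_{j_1}\cdots p_{j_r}$ contains only characters with $d\le\sum|j_i|$.

We show next that the functions (10) are almost orthonormal and almost diagonalize $C$. All off-diagonal corrections have a common form. Let $R_v|w\rangle=|wv\rangle$. By a *move of order* $k-z\ge1$ we mean an operator

$$E=N^{z-k}\,P\sum_vQ_v\otimes R_vZ_v\,P \tag{11}$$

with the following properties. The word $v$ has a prescribed permutation, and its winding vanishes on exactly a prescribed set of $z$ cycles. The operator $Q_v$ is a product with one factor for each remaining cycle; if that cycle has winding $h$, the factor is $p_{-h}$ or one of its two summands in (8). The operator $Z_v$ is diagonal in $w$, with entries $O(1)$. Because of the projectors, only words with $|v|\le2\Lambda$ contribute.

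The Gram operator is $G=J^\dagger J=N^{-k}P\sum_v{\rm Tr}(v^{-1})\otimes R_v\,P$. By (6), $G-1$ is a sum of $O(1)$ moves with $Z_v=1$. To bound one of them, suppose that its permutation has $z'$ cycles, and choose an index $i$ in each. The exponents of $v$ at the other indices can be fixed in $O(\Lambda^{k-z'})$ ways. The remaining sum is a unitary operator times $z'-z$ factors $\sum_{0<|h|\le2\Lambda}p_{-h}\otimes R_{u_i}^h$. All intermediate states have $d\le(2k+1)\Lambda$, so each factor is $O(\Lambda)$ by (9). The move therefore has norm $O(\delta^{k-z})$, and

$$\|G-1\|=O(\delta).\tag{12}$$

For small $\delta_0$ the operator $G$ is thus invertible, and the projector onto the slow modes is $JG^{-1}J^\dagger$.

The action of $C$ follows from the product rule and from $\sum_\alpha X_\alpha\otimes X_\alpha=-(1\,2)$; compare [15]. On $s_\lambda\,\sigma u^{\mathbf l}$ the two derivatives can act in four ways.

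(i) Both act on $s_\lambda$. This gives $C_\lambda$, which by (2) equals $Nd(\lambda)+O(\Lambda^2)$ once $N\ge\epsilon^2$.

(ii) Both act on the same tensor factor. For $l>0$ we have

$$CU^l=NlU^l+2\sum_{j=1}^{l-1}(l-j)\,p_jU^{l-j},$$

and the same formula holds with $U^{-1}$ in place of $U$.

(iii) They act on two factors $i<i'$. This gives

$$\pm2\,s_\lambda\,\sigma\sum_{e,e'}(i\,i')\,(u_iu_{i'}^{-1})^{e'-e}\,u^{\mathbf l},$$

where $e$ runs over $|l_i|$ integers between $0$ and $l_i$, and $e'$ over $|l_{i'}|$ integers between $0$ and $l_{i'}$.

(iv) One acts on $s_\lambda$ and one on factor $i$. Here we use Koike's formula [16],

$$s_\lambda(U)=(\det U)^T\sum_\nu(-1)^{|\nu|}s_{\mu/\nu}(U)\,s_{\kappa/\nu'}(U^{-1}),$$

where $\nu'$ is the transposed partition. Skewing commutes with $\partial/\partial p_j$, so the chain rule gives the contribution

$$2l_i\,w\,\Big[T+\sum_{j>0}\big(u_i^{j}a_j-u_i^{-j}b_j\big)\Big]s_\lambda .$$

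None of these terms increases $D$, and every off-diagonal term carries a numerical coefficient $O(\Lambda)$. Hence $CJ=JL$, with

$$tL=\frac{\epsilon}{2N}D+V,\qquad V=V_0+\epsilon\delta\sum E .\tag{13}$$

Here $V_0$ is diagonal with entries $O(\epsilon\delta^2)$, and the sum contains $O(1)$ moves of order one. The moves from (ii) and (iv) have norm $O(\delta)$ by (9). So do those from (iii), which consist of $O(\Lambda)$ terms of norm $O(1/N)$. Thus

$$\|V\|=O(\epsilon\delta^2).\tag{14}$$

The selection rule comes from the slow components of $\Phi$. Let $[F]_\lambda$ be the coefficient of $s_\lambda$ in $F$. By (6), the component of $J^\dagger\Phi$ along $|\lambda,\sigma u^{\mathbf l}\rangle$ is $N^{-k/2}[\prod_cp_{n(c)-l(c)}]_\lambda$, where $c$ runs over the $\#\sigma$ cycles of $\sigma$. We claim that, for $D\le\Lambda$,

$$\Big[\prod_cp_{n(c)-l(c)}\Big]_\lambda=(-1)^{\#\sigma-T}\sum_{\substack{\pi\ {\rm resonant}\\ \sigma\in S_\pi}}\Big[\prod_{B\in\pi}p_{n(B)-l(B)}\Big]_\lambda .\tag{15}$$

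All hops here are upwards, so we may work on a large finite interval of sites beginning at $0$. Since $-p_j=\sum_y\psi_y\psi^\dagger_{y+j}$, the operator $-p_j$ is the one-body operator that shifts a *hole* down by $j$. The holes of the sea are $N,N+1,\dots$. The product $\prod_c(-p_{n(c)-l(c)})$ therefore acts on their wedge product as a sum over all assignments of cycles to holes. Each hole is shifted by the total length assigned to it.

Consider an assignment that ends in a slow state. The highest hole that moves leaves a fermion behind, so all moving holes start within $O(\Lambda)$ of $N$. Each travels at least $N\min_j\tau_j-O(\Lambda)$, and so leaves the upper edge. A slow state has no holes between the edges, so it must land within $O(\Lambda)$ of $0$. The union $B$ of the cycles assigned to it thus satisfies $\tau(B)=1+O(\delta)$. There are only finitely many sets $B$, and for small $\delta_0$ this forces $\tau(B)=1$.

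A contributing assignment is therefore a resonant $\pi$ with $\sigma\in S_\pi$, together with an assignment of distinct holes to its blocks. The same argument applied to $\prod_{B\in\pi}(-p_{n(B)-l(B)})$ leaves exactly these assignments. This proves (15). For $J^\dagger\Psi$ the same formula holds with $\mathbf m$, $\pi'$ and $\sigma'=\sigma^{-1}\gamma$ in place of $\mathbf n$, $\pi$ and $\sigma$.

The norm estimates (12) and (14) do not suffice for perturbation theory, because $\|\Phi\|\,\|\Psi\|=N^k$ while $Nf$ is at most $N$. We need an estimate that uses the fact that $\gamma$ is a single cycle. Let $E_1,\dots,E_r$ be moves of orders $k-z_i$, with total order $\ell$, and let $Y_0,\dots,Y_r$ be diagonal operators of norm at most one. Then, for each fixed $r\ge0$,

$$\frac1N\big(J^\dagger\Psi,\;Y_rE_r\cdots Y_1E_1Y_0\,J^\dagger\Phi\big)=O(\delta^{\,k+1+\ell}).\tag{16}$$

To prove this, insert basis vectors $|\lambda^{(i)},w_i\rangle$ at the operators $Y_i$. Put $w_{-1}=\Phi$, $w_{r+1}=\Psi$ and $v_i=w_{i-1}^{-1}w_i$, and let $\mathbf l^{(i)}$ be the exponents of $w_i$. A cycle $c$ of $v_i$ has winding $l^{(i)}(c)-l^{(i-1)}(c)$. If this is non-zero, the cycle produces one hop, by minus the winding. The hops of $v_0$ are all upwards, those of $v_{r+1}$ all downwards, and the others have length at most $2\Lambda$.

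A term of the expansion thus consists of the words $w_0,\dots,w_r$ and a sequence of hops leading from the sea back to the sea. Its weight in (16) is $O(N^{z-k(r+1)-1})$, where $z=\sum z_i$ is the number of cycles with zero winding. It remains to count the terms.

Regard the hops as directed edges between sites. Fix the permutations, and fix which endpoints of the hops coincide; there are $O(1)$ choices. Suppose that the hops form $b$ connected components. Every site is entered as often as it is left, so the windings in each component add up to zero.

Each component also comes within $O(\Lambda)$ of an edge of the sea. For a component containing a short hop this is clear, since such a hop acts on a state with $d=O(\Lambda)$. Any other component contains hops of $v_0$. The lowest of their starting sites is occupied in the sea and empty in the slow state $\lambda^{(0)}$, so it lies near an edge. For given words, the hops can consequently be placed in $O(\Lambda^b)$ ways.

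Now form a graph whose vertices are the $b$ components and the $z$ cycles of zero winding. Each of the $k(r+1)$ variables $l_j^{(i)}$, $0\le i\le r$, occurs in two windings with opposite signs, namely in those of the cycles of $v_i$ and $v_{i+1}$ that contain $j$. Draw it as an edge between the corresponding vertices.

This graph is connected. All cycles that contain a given $j$ are joined by a path, and the permutations of $v_0,\dots,v_{r+1}$ act transitively, because their product is $\gamma$. At each vertex the total winding must vanish. These conditions determine the $b+z-1$ variables on a spanning tree in terms of the others, each of which takes $O(\Lambda)$ values. The number of terms is therefore $O(\Lambda^{k(r+1)-z+1})$. Since $kr-z=\ell$, this proves (16).

To remove the fast modes and to truncate the perturbation series, we average slightly over the lengths of the intervals. In this step $T$ need not be an integer. For $0<e\le N$, the entries of $U^e$ contain only representations with $C_\lambda\le e(N+e)$. Hence

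$$\frac1N\left\langle{\rm tr}\,|U_\epsilon^e-U_0^e|^2\right\rangle\le2\big(1-\exp[-te(N+e)]\big)\le\frac{2\epsilon e}N .\tag{17}$$

We can move $U_\epsilon^{\pm e}$ past a power of $U_0$ by replacing it with $U_0^{\pm e}$, commuting, and replacing it back. All other factors are unitary, so $f$ changes by $O(\sqrt{\epsilon e/N})$. The same holds with $U_0$ and $U_\epsilon$ exchanged.

Let $0<\eta\le1/(2k\epsilon)$. Let $\bar\Phi$ and $\bar\Psi$ be the averages of $\Phi u^{\mathbf e}$ and $\Psi u^{\mathbf e}$ over integer vectors with $0\le e_1,\dots,e_{k-1}\le\eta N$ and $\sum_je_j=0$. Then

$$f=\frac1N(\bar\Psi,e^{-tC}\bar\Phi)+O(\sqrt{\epsilon\eta}),\qquad\|\bar\Phi\|^2,\ \|\bar\Psi\|^2=O(N\eta^{1-k}).\tag{18}$$

The second estimate follows from (12), used with any integer in place of $T$. It shows that the words $N^{-k/2}u^{\mathbf e}$, of which there are at least $(\eta N)^{k-1}$, have a bounded Gram matrix. The shifted lengths still satisfy (5), with $x_*+1$ in place of $x_*$, so (15) and (16) apply to every term of the average.

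Every representation in $\bar\Phi$ has the mean weight $\bar\lambda=N^{-1}\sum_i\lambda_i=T+O(1/\epsilon)$. By (2) and the triangle inequality,

$$tC_\lambda\ge\frac{\epsilon}{4N}\sum_i|\lambda_i-\bar\lambda| .\tag{19}$$

If $T$ is not an integer, the right-hand side is at least a positive constant times $\epsilon$. If $T$ is an integer and $\lambda$ is not slow, it is at least $\epsilon\delta/4-O(1)$. For integer $T$ we therefore have

$$f=\frac1N\big(J^\dagger\bar\Psi,\;e^{-tL}G^{-1}J^\dagger\bar\Phi\big)+O\big(\sqrt{\epsilon\eta}+\eta^{1-k}e^{-\epsilon\delta/4}\big).\tag{20}$$

If one of the two sequences has no resonant partition, the first term vanishes by (15), and we take $\delta=\delta_0$. In this case, and also for non-integer $T$, the choice $\eta=e^{-c_1\epsilon}$ with small $c_1>0$ shows that $f$ is exponentially small.

If both sequences have resonant partitions, we take $\delta=\epsilon^{-1}\ln^2\epsilon$ and $\eta=\epsilon^{-4k-5}$. The error in (20) is then $O(\epsilon^{-2k-2})$. Expand $G^{-1}$ in powers of $G-1$, and $e^{-tL}$ in its Dyson series in $V$. Both perturbations have norm $\tilde O(1/\epsilon)$. By (18), the terms containing more than $r_0$ of them contribute $\tilde O(\eta^{1-k}\epsilon^{-r_0})$ in total. This is $O(\epsilon^{-2k-2})$ for a large fixed $r_0$.

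The finitely many remaining terms are estimated by (16), uniformly in the time variables of the Dyson series. The prefactors $\epsilon\delta$ in (13) cost only logarithms. Every term except the leading one contains a move or a factor $V_0$, and is therefore $\tilde O(\epsilon^{-k-2})$.

More can be said if all $\tau_j$ and $\tau'_j$ equal one. Then (15) forces $w_0$ to have the trivial permutation and $w_r$ the permutation $\gamma$. The permutation in a move of order $k-z$ is a product of at most $k-z$ transpositions, while $\gamma$ needs $k-1$. Every non-zero term thus has $\ell\ge k-1$, and (16) gives $f=\tilde O(\epsilon^{-2k})$.

It remains to evaluate the leading term $N^{-1}(J^\dagger\Psi,\zeta^DJ^\dagger\Phi)$, where $\zeta=e^{-\epsilon/2N}$. Let

$$g(\pi,\pi')=\#\{(\sigma,\sigma')\in S_\pi\times S_{\pi'}:\ \sigma\sigma'=\gamma\}.\tag{21}$$

The signs in (15) multiply to ${\rm sgn}\,\sigma\;{\rm sgn}\,\sigma'=(-1)^{k-1}$ for every factorization, so no cancellation occurs. The leading term is $(-1)^{k-1}\sum_{\pi,\pi'}g(\pi,\pi')\,S(\pi,\pi')$, with

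$$S=N^{-k-1}\sum_{\mathbf l,\lambda:\ D\le\Lambda}\zeta^D\Big[\prod_{B\in\pi}p_{n(B)-l(B)}\Big]_\lambda\Big[\prod_{B'\in\pi'}p_{m(B')-l(B')}\Big]_\lambda .\tag{22}$$

Let $\pi(j)$ be the block containing $j$. Let $\Gamma$ be the bipartite graph on the $2T$ blocks with one edge from $\pi(j)$ to $\pi'(j)$ for each $j$. It is connected whenever $g>0$, because $\gamma$ is transitive.

By the proof of (15), block $B$ lifts one fermion from a site $y_B\ge0$ to a site $N+\xi_B\ge N$, subject to

$$\xi_B-y_B+l(B)=n(B)-N .\tag{23}$$

The primed blocks obey the corresponding conditions. The resulting state has $d(\lambda)=\sum_B(\xi_B+y_B)-T(T-1)$, and the overlap of two such states is $\det[\mathbb 1(\xi_B=\xi'_{B'})]\,\det[\mathbb 1(y_B=y'_{B'})]$.

In this explicit form we may drop the cutoff and sum over all $\xi_B,y_B\ge0$. Indeed, for any $\Lambda'\ge1$ the number of non-zero terms with $D\le\Lambda'$ is $O(\Lambda'^{\,k+1})$. There are $O(\Lambda'^{\,2T})$ choices of the positions, after which (23) and its primed version determine the $2T-1$ exponents on a spanning tree of $\Gamma$. Since $\zeta^D\le e^{-\epsilon\delta/4}\zeta^{D/2}$ for $D>\Lambda$, the added terms change $S$ by $O(e^{-\epsilon\delta/4})$.

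We now write the constraints as Fourier integrals over angles $\theta_B,\theta'_{B'}$. The sum over $l_j$ gives $(1-\zeta^2)/|1-\zeta e^{i\theta}|^2$ at $\theta=\theta_{\pi(j)}-\theta'_{\pi'(j)}$. The sums over the positions give

$$\zeta^{-T(T-1)}\left|\det\left[\frac1{1-\zeta e^{i(\theta_B-\theta'_{B'})}}\right]\right|^2 .$$

The integrand is invariant under a common rotation, so one angle can be set to zero. The substitution $\theta=\epsilon\omega/N$ produces the factor $(N/\epsilon)^{k+2T-(2T-1)}$. For $N\to\infty$ we obtain $\epsilon^{-k-1}I(\pi,\pi')$, where

$$I(\pi,\pi')=\int\frac{d^{2T-1}\omega}{(2\pi)^{2T-1}}\ \prod_{j=1}^k\frac{e^{i\left(x_j\omega_{\pi(j)}-x'_j\omega'_{\pi'(j)}\right)}}{\big(\omega_{\pi(j)}-\omega'_{\pi'(j)}\big)^2+\frac14}\ \left|\det\left[\frac1{\frac12-i(\omega_B-\omega'_{B'})}\right]\right|^2 .\tag{24}$$

One of the $2T$ frequencies is zero, and the others run over the real line.

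The limit is justified by dominated convergence, uniformly in the detunings. We have $|1-\zeta e^{i\theta}|^2\ge{\rm const}\,[(1-\zeta)^2+\theta^2]$ for $|\theta|\le\pi$. Taking the angle differences along a spanning tree of $\Gamma$ as variables, we get a product of Lorentzians as majorant. The same majorant and the inequality $|e^{ia}-1|\le2|a|^{1/2}$ show that the averaging in (18) changes $I$ only by $O(\sqrt{\epsilon\eta})$.

This completes the proof of the following statements. They hold for the model (1), (3), (5), for large $\epsilon$ and all $N\ge N_0(\epsilon)$.

**(A)** *If the $\tau_j$ or the $\tau_j'$ cannot be divided into groups of sum one, then $|f|\le e^{-c_0\epsilon}$ for some $c_0>0$.*

**(B)** *If both can be so divided, then*

$$f=\frac{(-1)^{k-1}}{\epsilon^{k+1}}\sum_{\pi,\pi'}g(\pi,\pi')\,I(\pi,\pi')+\tilde O(\epsilon^{-k-2}),\tag{25}$$

*where the sum runs over resonant pairs with $g>0$. At zero detuning every integral $I$ is strictly positive.*

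**(C)** *If all $\tau_j$ and $\tau'_j$ equal one, then $f=\tilde O(\epsilon^{-2k})$.*

For $T=1$ there is a single block on each side, and $g=k!$. The integral (24) is the Fourier transform of $(\omega^2+\frac14)^{-k-1}$. With $x=\sum_jx_j$, the residue theorem gives

$$f=\frac{(-1)^{k-1}}{\epsilon^{k+1}}\,e^{-|x|/2}\sum_{j=0}^k\frac{(2k-j)!}{j!\,(k-j)!}\,|x|^j+\tilde O(\epsilon^{-k-2}).\tag{26}$$

To leading order, height and shape do not depend on how the Heisenberg time is divided among the intervals. For $k=1$ we get $(2+|x|)e^{-|x|/2}/\epsilon^2$, in agreement with (4). For $k=2$ we get $-(12+6|x|+x^2)e^{-|x|/2}/\epsilon^3$.

Let us return to $k$ equal echoes, $n_j=m_j=\lfloor\tau N\rfloor$. Resonant partitions exist only for $\tau=1/q$ with $q$ dividing $k$, and they are the partitions into blocks of size $q$. For $q\ge2$ the sum in (25) is not empty. To see this, let $\pi$ consist of consecutive blocks, and let $\pi'$ be its cyclic shift by one. Each transposition $(j\ \,j{+}1)$ with $j<k$ lies in $S_\pi$ or in $S_{\pi'}$. The product of all of them, in any order, is a $k$-cycle. Hence $S_\pi S_{\pi'}$ contains a $k$-cycle, which a relabelling turns into $\gamma$. It follows that

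$$f^{(k)}_\epsilon(1/q)=(-1)^{k-1}\frac{A_{k,q}}{\epsilon^{k+1}}+\tilde O(\epsilon^{-k-2}),\qquad A_{k,q}>0\quad(q\mid k,\ q\ge2),\tag{27}$$

and (26) gives $A_{k,k}=(2k)!/k!$.

As an example take $k=4$. At $\tau=\frac14$ the amplitude is asymptotic to $-1680\,\epsilon^{-5}$. At $\tau=\frac12$ there are four factorizations of $\gamma$ into two involutions, and $\Gamma$ is a square for each. Expanding the determinant in (24) and taking Fourier transforms, we find

$$I=4\int_0^\infty(2+s)^2e^{-2s}ds-2\int_0^\infty\big[1+(1+s)^4\big]e^{-2s}ds=\frac32,$$

so the amplitude is asymptotic to $-6\,\epsilon^{-5}$. At $\tau=\frac34$ it is exponentially small, although the total time is an integer. At $\tau=1$ it is $\tilde O(\epsilon^{-8})$.

The amplitudes $f^{(k)}_\epsilon$ are the Fourier coefficients of the mean eigenphase density of the echo operator. At $\tau=1/q$ the $q$th coefficient is of order $\epsilon^{-q-1}$, and every other fixed coefficient with $k\ge1$ is $O(\epsilon^{-2q-1})$. Tested against trigonometric polynomials, the leading deviation from the uniform density is thus a modulation with $q$ maxima. For $q\ge2$ the ordinary fidelity amplitude does not register it.

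The mechanism can be read off from (15). For a perfect eigenphase crystal $U^N=(-1)^{N-1}\det U$, so the determinant records the position of the lattice. It is also very insensitive to the perturbation, which damps it only by $e^{-\epsilon/2N}$. Its coefficient in $p_{n_1}\cdots p_{n_k}$ is $(-1)^{N-k}$ for every choice of positive $n_j$ with sum $N$: a hole can cross the Fermi sea in several stages. The same threshold in the total exponent limits the Gaussian behaviour of moments of traces [17]. In the language of [4], the repeated echo resembles multiple scattering from a vibrating crystal. The individual momentum transfers are arbitrary, and only their sums have to match the first reciprocal lattice vector.

Our proofs cover the circular unitary ensemble with a Brownian perturbation. In view of (4) we expect the same results for GUE Hamiltonians, but we have not carried out this transfer, and the orthogonal and symplectic classes remain open. For $k\ge2$ we have only an upper bound at $\tau=1$. We have also neither proved nor used the existence of the limit $N\to\infty$ at fixed $\epsilon$ for $k\ge2$, since the estimates hold for all large $N$.

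---

[1] A. Peres, Phys. Rev. A **30**, 1610 (1984).

[2] T. Gorin, T. Prosen, T. H. Seligman, and M. Žnidarič, Phys. Rep. **435**, 33 (2006).

[3] T. Gorin, T. Prosen, and T. H. Seligman, New J. Phys. **6**, 20 (2004).

[4] H.-J. Stöckmann and R. Schäfer, Phys. Rev. Lett. **94**, 244101 (2005), arXiv:nlin/0409021; New J. Phys. **6**, 199 (2004).

[5] C. Pineda, R. Schäfer, T. Prosen, and T. H. Seligman, Phys. Rev. E **73**, 066120 (2006).

[6] H. Kohler, I. E. Smolyarenko, C. Pineda, T. Guhr, F. Leyvraz, and T. H. Seligman, Phys. Rev. Lett. **100**, 190404 (2008), arXiv:0712.3370.

[7] A. Goussev and Ph. Jacquod, Phys. Rev. A **82**, 052114 (2010).

[8] Z. Liu and P. Zhang, arXiv:2601.04856.

[9] B. Eynard and A. Prats Ferrer, Commun. Math. Phys. **264**, 115 (2006).

[10] D. J. Gross and W. Taylor, Nucl. Phys. B **400**, 181 (1993); M. R. Douglas, arXiv:hep-th/9311130.

[11] F. D. M. Haldane, Phys. Rev. Lett. **47**, 1840 (1981); A. V. Andreev and B. L. Altshuler, Phys. Rev. Lett. **75**, 902 (1995).

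[12] F. J. Dyson, J. Math. Phys. **3**, 1191 (1962).

[13] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford University Press, 1995), chapter I.

[14] C. Procesi, Adv. Math. **19**, 306 (1976).

[15] T. Lévy, Adv. Math. **218**, 537 (2008); B. K. Driver, B. C. Hall, and T. Kemp, J. Funct. Anal. **265**, 2585 (2013).

[16] K. Koike, Adv. Math. **74**, 57 (1989).

[17] P. Diaconis and M. Shahshahani, J. Appl. Probab. **31A**, 49 (1994); A. Soshnikov, Ann. Probab. **28**, 1353 (2000).
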